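# THE MINIMAX REGRET OF LINEAR COMBINATORIAL DUELING BANDITS WITH POSITION WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a contextual combinatorial dueling bandit, the learner presents two ordered lists of $k$ arms and observes one noisy preference per slot. For linear scores, the paper that introduced the model bounds the regret by $\widetilde O(d\sqrt{kT})$ for additive rewards, and by $\widetilde O(Cd\sqrt T)$ for monotone rewards that satisfy a pairwise Lipschitz condition with constant $C$. We determine how far these bounds can be improved, for each reward function separately. We first show that, with at least $k+2$ arms, these conditions admit only position-weighted sums, up to a term that cancels in the regret. For weights $w$, the best constant is $C=\|w\|_2$. We then prove that the minimax expected regret, average or weak, is
$$\widetilde\Theta\Big(\|w\|_2\sqrt{dT}+\|w\|_1\,d\sqrt{T/k}\Big).$$
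This holds for conditionally independent Bradley–Terry–Luce feedback, contexts and parameter in the unit ball, $d\ge2$, $T\ge\max\{k,d^2\}$, and at least $k2^d$ arms. The additive bound is therefore optimal up to logarithms. For harmonic or geometric weights, longer lists reduce the regret from $d\sqrt T$ to $\sqrt{dT}$, again up to logarithms. The upper bound is attained in polynomial time, for any number of arms.

## 1 INTRODUCTION

*Combinatorial dueling bandits* (CDB) describe a system that shows two lists side by side and learns, slot by slot, which item a user prefers. The model was introduced in the paper *Combinatorial Dueling Bandits*, which we cite as [CDB]. Its algorithm for linear scores, LinCDB, chooses the first list greedily and the second optimistically. With $d$ features and $T$ rounds, its stated regret is $\widetilde O(d\sqrt{kT})$ when the reward of a list is the sum of its scores. Appendix F of [CDB] passes to more general rewards through a Lipschitz condition designed for duels, and the proof of Theorem 3 there yields $\widetilde O(Cd\sqrt T)$. No lower bound is given.

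We ask which rewards this condition admits, and what the best possible regret is for each of them. Our contributions are as follows.

1. **The reward class.** With $N\ge k+2$ arms, the admissible rewards are exactly the sums $\sum_i w_ir_{s_i}$ with $w\ge0$ and $\|w\|_2\le C$, up to a term that does not depend on the list (Proposition 1).

2. **Lower bounds.** For $d\ge2$, $T\ge d^2$ and $N\ge k2^d$, every algorithm has worst-case expected weak regret $\Omega(\|w\|_2\sqrt{dT}+\|w\|_1d\sqrt{T/k})$ (Theorem 1). For $w_i=2^{-i}$, $k\ge 2$ and long horizons, LinCDB itself can incur average regret $\Omega(d\sqrt{T\log T})$ (Proposition 2).

3. **A matching algorithm.** For bounded parameters, **SwapCDB** attains the rate of Theorem 1 up to logarithms once $T\ge k$, even against adaptively chosen contexts (Theorem 2).

In this range of parameters, and up to logarithms, the bound $Cd\sqrt T$ can thus be improved by the factor
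$$\min\Big\{\sqrt d,\ \sqrt k\,\|w\|_2/\|w\|_1\Big\}$$
and by no more.

The gain is possible because a slot with a small weight still returns a full-quality comparison. The difficulty is that arms are compared only when they occupy the same slot. A cheap test at the bottom of the list measures a challenger against a bottom arm, whereas the regret depends on how it compares with a top arm. Linking the two requires moving valuable arms, and each arm can appear in only two duels per round. SwapCDB resolves this with random swaps whose probability decays with the estimated score gap and, at long range, with the square of the distance between slots.

Related work and the sources of our tools are discussed in Appendix A.

## 2 PROBLEM SETTING

**Contextual combinatorial dueling bandits.** In round $t$, the learner sees contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,N}\in\mathbb R^d$, where $N>k$. The contexts may depend on earlier rounds. A *super arm* $S=(s_1,\dots,s_k)$ is an ordered list of distinct arms. The learner chooses two super arms $S_t^1,S_t^2$, which may overlap. Arm $a$ has score $r_{t,a}=\theta^\top\mathbf x_{t,a}$ for an unknown $\theta$.

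**Stochastic preference model.** Let $\mu(x)=1/(1+e^{-x})$. If slot $i$ holds arm $a$ in $S_t^1$ and arm $b$ in $S_t^2$, the learner observes $y_{t,i}\sim\mathrm{Bernoulli}(\mu(r_{t,a}-r_{t,b}))$.

**Assumption 1.** *All contexts satisfy $\|\mathbf x\|_2\le1$, and $\|\theta\|_2\le B$ for a known $B\ge1$. The outcomes of a round are independent given the past, the contexts and the two super arms.*

We write $\kappa=\dot\mu(2B)$. For $B=1$, this is an absolute constant.

**Reward function.** The reward $f(S,\mathbf r)$ is a known function of the super arm and the score vector. The following is Assumption 3 of [CDB], with a misprinted subscript corrected.

**Assumption 2.** *For all super arms $S,S'$ and all $\mathbf r,\mathbf r'\in\mathbb R^N$:*

- $\big|[f(S,\mathbf r)-f(S',\mathbf r)]-[f(S,\mathbf r')-f(S',\mathbf r')]\big|\le C\Big(\sum_{i=1}^k\big[(r_{s_i}-r_{s_i'})-(r'_{s_i}-r'_{s_i'})\big]^2\Big)^{1/2}$;
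- *if $r_{s_i}\ge r_{s'_i}$ for every $i$, then $f(S,\mathbf r)\ge f(S',\mathbf r)$.*

**Proposition 1.** *Let $N\ge k+2$. Assumption 2 holds if and only if*
$$f(S,\mathbf r)=g(\mathbf r)+\sum_{i=1}^kw_ir_{s_i}$$
*for some function $g$ and some $w\in[0,\infty)^k$ with $\|w\|_2\le C$.*

The proof is in Appendix B. The term $g$ cancels in the regret, and slots can be relabeled in both lists at once. From now on we therefore take
$$f(S,\mathbf r)=\sum_iw_ir_{s_i},\qquad w_1\ge\dots\ge w_k\ge0,\qquad w_1>0.$$
The complexity of the problem will be measured by
$$\Gamma=\|w\|_2^2+\frac dk\|w\|_1^2 .$$

**Performance measure.** Let $S_t^*$ maximize $f(\cdot,\mathbf r_t)$. As in [CDB], the average and weak regrets are
$$Reg_T^a=\sum_{t=1}^T\Big[f(S_t^*,\mathbf r_t)-\tfrac12\sum_{p=1,2}f(S_t^p,\mathbf r_t)\Big],\qquad Reg_T^w=\sum_{t=1}^T\Big[f(S_t^*,\mathbf r_t)-\max_{p=1,2}f(S_t^p,\mathbf r_t)\Big].$$
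Since $Reg_T^w\le Reg_T^a$, we prove the minimax lower bound for the weak regret and the upper bound for the average regret. Both bounds are in expectation.

## 3 LOWER BOUNDS

### 3.1 ARBITRARY ALGORITHMS

**Theorem 1** (Lower bound). *Let $d\ge2$, $T\ge d^2$ and $N\ge k2^d$. For every $w$ and every algorithm, there are a fixed context sequence and a parameter satisfying Assumption 1 with $B=1$ such that*
$$\mathbb E\,Reg_T^w\ge\tfrac1{350}\sqrt{d\,\Gamma\,T}.$$

The two terms of $\Gamma$ come from two different limits on information. A round contains only $k$ duels, which forces regret of order $\|w\|_1d\sqrt{T/k}$. An arm takes part in at most two duels per round, which forces order $\|w\|_2\sqrt{dT}$, already with $4k$ arms. The proof is in Appendix C.1.

### 3.2 THE LINCDB ALGORITHM

The next result shows that a sharper analysis of LinCDB cannot reach this rate. It concerns Algorithm 5 of [CDB], with the exploration bonus either as printed or multiplied by $C=\|w\|_2$.

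**Proposition 2.** *Fix $d,k\ge2$, $N>k$ and $w_i=2^{-i}$. Fix the parameters $\lambda,D>0$ and $\delta\in(0,1)$ of LinCDB, and let its slope parameter $\kappa_\mu$ lie in $[\dot\mu(2),1/4]$. There are instances satisfying Assumption 1 with $B=1$ on which*
$$Reg_T^a\ge\tfrac1{16}\,d\sqrt{T\log T}$$
*with probability tending to one as $T\to\infty$.*

For these weights and $k=d$, Theorem 2 below is smaller by a factor of order $\sqrt d/\log^{3/2}d$ as $T\to\infty$. The proof is in Appendix C.2.

## 4 SWAP-BASED COMBINATORIAL DUELING BANDITS

### 4.1 THE SWAPCDB ALGORITHM

Put $w_a=0$ for $a>k$. For $m\in[k]$ and a tuning parameter $\eta>0$, define
$$\omega_m=w_m-w_{m+1},\qquad W_m=\sum_{i\le m}w_i,\qquad \gamma_m=\eta\Big(\frac{W_m}m+\frac{d\|w\|_1}k\Big).$$
Also let $L=1+\lceil\log_2k\rceil$ and $\Lambda=d\log(1+4B^2kT)$.

To select challengers from outside the list, we use the following form of a standard volumetric spanner.

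**Lemma 1.** *Given finitely many vectors $\mathbf v_b\in\mathbb R^d$ and an integer $n\ge0$, one can find, with polynomially many arithmetic operations, an index set $U$ with $|U|\le4dn$ such that*
$$\sum_{b\in A}\mathbf v_b\mathbf v_b^\top\preceq2\sum_{b\in U}\mathbf v_b\mathbf v_b^\top\qquad\text{whenever }|A|\le n.$$

Fix a round with current estimate $\theta_t$, and drop the index $t$ from the contexts. Let $\hat r_a=\theta_t^\top\mathbf x_a$ and label the arms so that $\hat r_1\ge\dots\ge\hat r_N$. For $u<v$, write $\Delta_{uv}=\hat r_u-\hat r_v\ge0$.

For $0\le j\le\lfloor\log_2k\rfloor$, let $k_j=k-2^j+1$. Let $K_j=\{k_j,\dots,k\}$ be the last $2^j$ arms of the greedy list, and let $\bar{\mathbf x}_{K_j}$ be their mean context. Define
$$n_{m,j}=\#\{a\in[m]:\ 2^j\le k-a+1<2^{j+1}\}.$$
Let $U_{m,j}$ be the set given by Lemma 1 for $n=n_{m,j}$ and the vectors
$$\mathbf v_b=\frac{\mathbf x_b-\bar{\mathbf x}_{K_j}}{\sqrt{\Delta_{k_jb}+\gamma_m}},\qquad b>k.$$

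An *edge* is a pair $u<v$ with $u\le k$. For each $m\in[k]$, give it the weight
$$c^m_{uv}=\begin{cases}\dfrac{3\min\{m,\,v-u\}}{(v-u)^2},&v\le k,\\[2mm] \sum_j2^{-j}\,\mathbf 1\{u\in K_j,\ v\in U_{m,j}\},&v>k.\end{cases}$$
Its marking probability is
$$q_{uv}=\frac{\eta}{96L^2}\sum_{m=1}^k\frac{\omega_m\,c^m_{uv}}{\Delta_{uv}+\gamma_m}.\tag{1}$$

---

**Algorithm 1** SwapCDB

1. Set $\theta_1=0$, $V_1=\mathbf I/B^2$ and $\eta=\frac{42}{\kappa}\sqrt{L^3\Lambda/(\Gamma T)}$. For $t=1,\dots,T$, perform steps 2–7.
2. Label the arms by decreasing estimated score and set $S_t^1=(1,\dots,k)$.
3. Mark each edge independently with probability $q_{uv}$. Let $P_t$ be the set of marked edges that share no arm with another marked edge.
4. In the list $(1,\dots,N)$, exchange $u$ and $v$ for every $(u,v)\in P_t$. Let $S_t^2$ be the first $k$ entries, and play $(S_t^1,S_t^2)$.
5. With $\mathbf z_{uv}=\mathbf x_u-\mathbf x_v$, compute $G_t=\sum_{P_t}\mathbf z_{uv}\mathbf z_{uv}^\top$ and $\mathbf g_t=\sum_{P_t}\big(y_{t,u}-\mu(\theta_t^\top\mathbf z_{uv})\big)\mathbf z_{uv}$.
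6. Set $\alpha_t=\min\{1,\,2\kappa/\operatorname{tr}(V_t^{-1}G_t)\}$, with $\alpha_t=1$ if $G_t=0$. Set $V_{t+1}=V_t+\alpha_tG_t$.
7. Let $\theta_{t+1}$ be the projection of $\theta_t+\frac{\alpha_t}\kappa V_{t+1}^{-1}\mathbf g_t$ onto the Euclidean ball of radius $B$, taken in the norm $\|\cdot\|_{V_{t+1}}$.

---

As in LinCDB, the first super arm is greedy. The term of (1) with index $m$ checks whether the first $m$ arms are the right ones. Each round takes time polynomial in $N$ and $d$.

### 4.2 REGRET ANALYSIS

Let $e_a=r_a-\hat r_a$ be the estimation error of arm $a$ in round $t$, and define
$$\mathcal Q_t=\sum_{(u,v)}q_{uv}(e_u-e_v)^2 .$$
The main lemma says that the swaps rarely collide, are cheap, and detect every costly error in the greedy list.

**Lemma 2.** *In every round, and for every $\theta$:*

*(a) the sum of $q_{uv}$ over the edges containing any given arm is at most $1/4$;*

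*(b) $\sum_{(u,v)}q_{uv}(w_u-w_v)\Delta_{uv}\le\eta\Gamma/24$;*

*(c) $f(S_t^*,\mathbf r_t)-f(S_t^1,\mathbf r_t)\le\eta\Gamma+96L^3\mathcal Q_t/\eta$.*

**Theorem 2** (SwapCDB). *Under Assumption 1, for every $w$, every $N>k$ and adaptively chosen contexts,*
$$\mathbb E\,Reg_T^a\le\frac{168}\kappa\sqrt{L^3\Lambda\,\Gamma\,T}+\frac{5\Lambda\|w\|_1}{\kappa^2}.$$

Both proofs are in Appendix D. When $T\ge k$, we have $d\|w\|_1\le\sqrt{d\Gamma T}$, so Theorems 1 and 2 match.

**Corollary 1.** *Under Assumption 1 with $B=1$, let $d\ge2$, $T\ge\max\{k,d^2\}$ and $N\ge k2^d$. For every $w$, the minimax expected average and weak regrets both equal*
$$\|w\|_2\sqrt{dT}+\|w\|_1d\sqrt{T/k}$$
*up to absolute constants and powers of $\log(kT)$.*

The table compares this rate with the earlier bound, omitting logarithms.

| Weights | Bound of [CDB] | Minimax regret |
|---|---|---|
| $w_i=1$ | $d\sqrt{kT}$ | $d\sqrt{kT}$ |
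| $w_i=\mathbf 1\{i\le m\}$ | $d\sqrt{mT}$ | $\sqrt{mdT}+md\sqrt{T/k}$ |
| $w_i=i^{-s}$, fixed $s\in(\frac12,1)$ | $d\sqrt T$ | $\sqrt{dT}+k^{1/2-s}d\sqrt T$ |
| $w_i=1/i$ or $w_i=2^{-i}$ | $d\sqrt T$ | $\sqrt{dT}+d\sqrt{T/k}$ |

In the last row, the rate falls as the list grows, until $k$ reaches order $d$. Further slots then bring no polynomial gain.

## 5 CONCLUSION

The assumptions of [CDB] on general rewards describe position-weighted sums. Under the conditions of Corollary 1, the minimax regret depends on the weights only through $\|w\|_1$ and $\|w\|_2$, up to logarithms. We have not optimized the logarithmic factors or the dependence on $\kappa$. The exact rate for fewer than $k2^d$ arms and the case of nonlinear scores are not settled here.

## A RELATED WORK

**Stochastic Combinatorial Bandits.** With numerical feedback and additive rewards, Takemura et al. (2021) establish the rate $d\sqrt{kT}+dk$ up to logarithms. The case $w_i=1$ of Theorem 1 is the preference analogue of its first term. Qin and Zhang (2026) obtain the optimal rate $\sqrt{kNT\log|\mathcal F|}$, up to logarithms, for a finite function class $\mathcal F$.

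Position weights are common in learning to rank (Lagrée et al., 2016; Li et al., 2019). In those click models, a slot of small weight also gives weak feedback. Our decrease of regret with $k$ is closer to the effect of extra observations in finite-armed bandits (Seldin et al., 2014). We know of no earlier bound with the dependence on $w$, $d$ and $k$ in Corollary 1.

**Contextual Dueling Bandits.** For $k=1$ and large arm sets, the optimal rate is $d\sqrt T$ up to logarithms (see Saha, 2021; Li et al., 2024). Bengs et al. (2022) prove an $\Omega(\sqrt{dT})$ bound for the weak regret. Ben Yahmed et al. (2026) keep $\kappa$ out of the leading term for $k=1$, which Theorem 2 does not do.

**Techniques.** Several of our tools are adapted from earlier work.

- Inverse gap weighting and its analysis through online regression come from Abe and Long (1999) and Foster and Rakhlin (2020). Saha and Krishnamurthy (2022) give a regression reduction for duels.
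- Spanners of gap-reweighted vectors are due to Zhu et al. (2022). Lemma 1 uses the usual exchange argument for optimal designs (Madan et al., 2019; Bhaskara et al., 2023).
- The estimator is an online Newton step (Hazan et al., 2007; Zhang et al., 2016), with uncertain rounds down-weighted in the spirit of He et al. (2022).
- Random adjacent swaps appear in Radlinski and Joachims (2006). Lemma 2(c) uses the path method for comparing quadratic forms (Diaconis and Saloff-Coste, 1993).
- Theorem 1 adapts the hypercube construction (Lattimore and Szepesvári, 2020, Chapter 24) and the division of rounds among coordinate blocks (Chu et al., 2011).

## B ANALYSIS OF THE REWARD FUNCTION

*Proof of Proposition 1.* Sufficiency follows from $w\ge0$ and the Cauchy–Schwarz inequality.

For necessity, we first note that any list of at most $k$ distinct arms can be turned into any other of the same length by replacing one entry at a time. Correct the slots from left to right. If the desired arm occupies a later slot, first replace it there by an unused arm.

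Fix a slot $i$ and an assignment $R$ of distinct arms to the other slots. Write $(R,a)$ for the super arm with $a$ in slot $i$. The Lipschitz condition gives
$$f((R,a),\mathbf r)-f((R,b),\mathbf r)=h_{ab}(r_a-r_b)$$
for a continuous function $h_{ab}$. Monotonicity, applied in both directions, gives $h_{ab}(0)=0$.

At least three arms lie outside $R$. For any three distinct such arms $a,b,c$,
$$h_{ab}(x)+h_{bc}(y)=h_{ac}(x+y)\qquad\text{for all }x,y\in\mathbb R.$$
Setting $y=0$, and then $x=0$, shows that the three functions coincide. They are additive and continuous, hence linear. Therefore $h_{ab}(x)=w_i(R)\,x$, with a slope that does not depend on $a,b$. Monotonicity gives $w_i(R)\ge0$.

Now let $R'$ be obtained from $R$ by replacing an arm $c$ by $c'$. Since $N\ge k+2$, two arms $a,b$ lie outside both assignments. Choose $\mathbf r$ with $r_c=r_{c'}$ and $r_a-r_b=1$. By monotonicity in both directions, replacing $c$ by $c'$ leaves $f$ unchanged, so $w_i(R)=w_i(R')$. By the first observation, $w_i(R)=w_i$ does not depend on $R$.

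It follows that $f(S,\mathbf r)-\sum_iw_ir_{s_i}$ is unchanged by single replacements, so it does not depend on $S$.

Finally, take $S=(1,\dots,k)$, $S'=(2,\dots,k+1)$, $\mathbf r'=0$ and $r_i-r_{i+1}=w_i$. The Lipschitz condition becomes $\|w\|_2^2\le C\|w\|_2$. $\square$

## C THEORETICAL ANALYSIS OF THE LOWER BOUNDS

### C.1 PROOF OF THEOREM 1

Assume first that $d$ is even, and split the coordinates into $d/2$ pairs. Let $\theta=\epsilon\sigma$, with $\sigma$ uniform on $\{\pm1\}^d$, and let $\mathbb P_\sigma$ be the law of the full history. The reward of $S$ is $\epsilon\,\sigma^\top\mathbf u(S)$, where $\mathbf u(S)=\sum_iw_i\mathbf x_{s_i}$.

**Lemma 3.** *Suppose that $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le1/72$ whenever $\sigma,\sigma'$ differ in one coordinate. Let $J$ be a pair of coordinates, and let $\mathbf u^1,\mathbf u^2\in[-\rho,\rho]^J$ be functions of the history. Then*
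$$\mathbb E\max_{p=1,2}\sigma_J^\top\mathbf u^p\le\tfrac54\rho.$$

*Proof.* Say $J=\{1,2\}$. By Pinsker's inequality, neighboring laws are within total variation distance $1/12$. Let $\psi$ be any function of the history with $|\psi|\le\rho$. Pairing each $\sigma$ with its neighbor in a suitable coordinate shows that $\mathbb E[\sigma_1\psi]$, $\mathbb E[\sigma_2\psi]$ and $\mathbb E[\sigma_1\sigma_2\psi]$ are each at most $\rho/12$.

Put $\mathbf a=(\mathbf u^1+\mathbf u^2)/2$ and $\mathbf b=(\mathbf u^1-\mathbf u^2)/2$. Both lie in $[-\rho,\rho]^2$, and
$$\max_p\sigma_J^\top\mathbf u^p=\sigma_1a_1+\sigma_2a_2+\max_j|b_j|+\sigma_1\sigma_2\operatorname{sgn}(b_1b_2)\min_j|b_j|.$$
The expectation is at most $\rho+3\rho/12$. $\square$

Since $\dot\mu\le1/4$, the divergence between Bernoulli laws with means $\mu(x)$ and $\mu(x')$ is at most $(x-x')^2/8$. By the chain rule, when $\sigma_j$ is flipped, a duel with context difference $\mathbf z$ contributes at most $\epsilon^2z_j^2/2$ to the divergence. Both instances below are padded to $N$ arms with zero vectors.

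**First instance.** Every round offers $k$ copies of each vector in $\{\pm1/\sqrt d\}^d$. Take $\epsilon=\frac1{12}\sqrt{d/(kT)}$, so that $\|\theta\|_2\le1$. Each duel has $z_j^2\le4/d$, so the divergence is at most $2kT\epsilon^2/d=1/72$.

Every coordinate of $\mathbf u(S)$ is bounded in absolute value by $\rho=\|w\|_1/\sqrt d$, and the optimal reward is $\epsilon d\rho$. A maximum of sums is at most the sum of the maxima, so Lemma 3 can be applied to each pair of coordinates. The expected weak regret is at least
$$T\epsilon\Big(d\rho-\frac d2\cdot\frac54\rho\Big)=\frac1{32}\|w\|_1d\sqrt{T/k}.$$

**Second instance.** The rounds cycle through the coordinate pairs, so each pair is active in at most $\lceil2T/d\rceil\le3T/d$ rounds. When $J$ is active, the arms are the $4k$ vectors
$$\frac{w_i}{\sqrt2\,\|w\|_2}\,\mathbf s,\qquad i\in[k],\quad\mathbf s\in\{\pm1\}^J,$$
extended by zeros outside $J$. Take $\epsilon=\frac1{30}\sqrt{d/T}$, so that $\|\theta\|_2\le1$.

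Fix $j\in J$. Over all arms, the squares of the positive $j$-th coordinates sum to $1$, and so do the squares of the negative ones. A super arm has distinct entries, so the duels of an active round satisfy $\sum z_j^2\le8$. The divergence is at most $4\epsilon^2\cdot3T/d\le1/72$.

By Cauchy–Schwarz, applied to the positive and negative entries separately, $|u_j(S)|\le\|w\|_2$. Listing the arms with $\mathbf s=\sigma_J$ in order earns $\sqrt2\,\epsilon\|w\|_2$. By Lemma 3, the expected weak regret is at least
$$T\epsilon\Big(\sqrt2-\frac54\Big)\|w\|_2\ge\frac1{200}\|w\|_2\sqrt{dT}.$$

In each instance, some fixed $\sigma$ has regret at least the average. For odd $d$, use only $d-1\ge2d/3$ coordinates. Both constants then remain at least $1/245$. The larger of $\|w\|_2\sqrt{dT}$ and $\|w\|_1d\sqrt{T/k}$ is at least $\sqrt{d\Gamma T/2}$, which proves the theorem. $\square$

### C.2 PROOF OF PROPOSITION 2

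LinCDB computes the logistic maximum likelihood estimate $\hat\theta$ with penalty $\frac\lambda2\|\hat\theta\|_2^2$, and chooses $S^1$ greedily. It chooses $S^2$ to maximize the estimated reward plus
$$C'\,\frac{\beta_t}{\kappa_\mu}\Big(\sum_i\|\mathbf x_{s_i^1}-\mathbf x_{s_i^2}\|_{V^{-1}}^2\Big)^{1/2}.$$
Here $C'\in\{1,\|w\|_2\}$, so $C'\ge1/2$. The matrix $V$ is $(\lambda/\kappa_\mu)\mathbf I$ plus the sum of $\mathbf z\mathbf z^\top$ over past duels, and
$$\beta_t^2=2\log(1/\delta)+d\log\big(1+tkD^2\kappa_\mu/(d\lambda)\big).$$

Let the rounds cycle through $j\in[d]$. A round of type $j$ offers one *special* arm, the $j$-th unit vector, and $N-1$ zero vectors. Every coordinate of $\theta$ equals $\epsilon=d\sqrt{(\log T)/T}$. We take $T$ large throughout, so that $\|\theta\|_2\le1$.

Let $\beta=\beta_{\lceil T/2\rceil}$. Then $\beta^2\ge d\log(cT)$ for some $c>0$ independent of $T$. Suppose that special arm $j$ has met a zero arm $n$ times and has won $Y_n$ times. Then $n\le2\lceil T/d\rceil$, and the estimate solves
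$$n\mu(\hat\theta_j)+\lambda\hat\theta_j=Y_n.$$
Define $s_n=\beta/\big(\kappa_\mu\sqrt{n+\lambda/\kappa_\mu}\big)$. For large $T$, we have $s_n\ge2\beta\sqrt{d/T}\ge\epsilon$ and $\epsilon\le1/2$.

We claim that, with probability tending to one, $\hat\theta_j<2s_n$ for all $j$ and $n$. Suppose that $\hat\theta_j\ge2s_n$. Then $n\ge Y_n\ge2\lambda s_n$, which forces $n\ge n_T$ for a deterministic sequence $n_T\to\infty$. For such $n$ and large $T$, we have $ns_n^2\ge15\beta^2$. Moreover,
$$Y_n/n-\mu(\epsilon)\ge\mu(\min\{2s_n,1\})-\mu(\epsilon)\ge\dot\mu(1)\min\{s_n,1/2\}.$$
The successive outcomes for arm $j$ can be drawn in advance as independent Bernoulli variables of mean $\mu(\epsilon)$. Since $2\dot\mu(1)^2>1/15$, Hoeffding's inequality bounds the probability of this deviation by $e^{-\beta^2}+e^{-n/60}$. The sum over $j$ and $n_T\le n\le2\lceil T/d\rceil$ tends to zero because $d\ge2$. This proves the claim.

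On this event, consider a round $t\ge T/2$ in which $S^1$ has the special arm first. Any $S^2$ that also has it first receives no bonus. Moving it to the second slot loses estimated reward $\hat\theta_j/4<s_n/2$ and gains a bonus of at least $s_n/\sqrt2$.

Hence, in every round $t\ge T/2$, at least one list does not have the special arm first. Each such round has average regret at least $\epsilon/8$, and the total is at least $T\epsilon/16$. $\square$

## D THEORETICAL ANALYSIS OF SWAPCDB

### D.1 PROOF OF LEMMA 1

The claim is trivial if $n=0$, if all vectors vanish, or if there are at most $4dn$ vectors. Otherwise, work in their span. Select a basis by repeatedly taking the vector farthest from the span of those already selected, and call these distances $\rho_1,\rho_2,\dots$. Extend the basis to a set $U$ of size $4dn$, and write $M=\sum_{b\in U}\mathbf v_b\mathbf v_b^\top$. Initially, $\det M\ge\prod_i\rho_i^2$.

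While some $b\notin U$ has $\mathbf v_b^\top M^{-1}\mathbf v_b>1/n$, add $b$ to $U$ and update $M$. Then delete the member $a$ with the smallest $\mathbf v_a^\top M^{-1}\mathbf v_a$. These quantities sum to at most $d$, so the smallest is at most $1/(4n)$. Each exchange therefore multiplies $\det M$ by at least
$$\Big(1+\frac1n\Big)\Big(1-\frac1{4n}\Big)\ge1+\frac1{2n}.$$

In the Gram–Schmidt frame of the initial basis, every vector has $i$-th coordinate at most $\rho_i$ in absolute value. By Hadamard's inequality, $\det M\le(4dn)^d\prod_i\rho_i^2$ after every exchange. The process thus stops after $O(nd\log(4dn))$ exchanges.

At the end, $\mathbf v_b\mathbf v_b^\top\preceq M/n$ for every $b\notin U$. The sums over $A\cap U$ and over $A\setminus U$ are each at most $M$. $\square$

### D.2 PROOF OF LEMMA 2

Exchanging the order of summation gives
$$\sum_mm\omega_m=\|w\|_1,\quad\ \sum_i\omega_i\min\{i,m\}=W_m,\quad\ \sum_m\omega_mW_m=\|w\|_2^2,\quad\ \sum_m\omega_mm\gamma_m=\eta\Gamma.\tag{2}$$
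Summation by parts, together with $W_{m-1}\le W_m$ and $w_m\le W_m/m$, gives
$$\sum_m\frac{m\omega_m}{W_m}\le\sum_m\frac{w_m}{W_m}\le\sum_{m\le k}\frac1m\le L.\tag{3}$$
The index $j$ takes at most $L$ values, and $\sum_jn_{m,j}=m$. We also have
$$n_{m,j}/2^j\le3m/k.\tag{4}$$
For $m\ge k/3$, this follows from $n_{m,j}\le2^j$. For $m<k/3$, either $n_{m,j}=0$, or $2^{j+1}>k-m>2k/3$ and $n_{m,j}\le m$.

**Part (a).** Fix $m$. At an arm $u\le k$, the weights $c^m$ sum to at most
$$6\sum_{h\le k}\frac1h+\sum_j2^{-j}|U_{m,j}|\le6L+\frac{12Lmd}k,$$
by (4). At an arm $v>k$, they sum to at most $L$. By the definition of $\gamma_m$, (2) and (3),
$$\sum_m\frac{\omega_m(1+md/k)}{\gamma_m}\le\frac1\eta\Big(\sum_m\frac{m\omega_m}{W_m}+\sum_m\frac{m\omega_m}{\|w\|_1}\Big)\le\frac{2L}\eta.$$
The marking probabilities at any arm therefore sum to at most $\frac\eta{96L^2}\cdot12L\cdot\frac{2L}\eta=\frac14$.

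**Part (b).** Write $w_u-w_v=\sum_{u\le i<v}\omega_i$ for $v\le k$. At most $\min\{i,h\}$ edges of length $v-u=h$ satisfy $u\le i<v$. Also, $\min\{i,h\}\min\{m,h\}\le h\min\{i,m\}$. Hence
$$\sum_{u<v\le k}c^m_{uv}(w_u-w_v)\le3\sum_i\omega_i\min\{i,m\}\sum_{h\le k}\frac1h\le3LW_m.$$
The mean weight of the slots in $K_j$ is at most $\|w\|_1/k$, so
$$\sum_{u\le k<v}c^m_{uv}w_u\le\sum_j|U_{m,j}|\frac{\|w\|_1}k\le\frac{4dm\|w\|_1}k.$$
Multiply both bounds by $\omega_m$ and sum over $m$. By (2), the total is at most $4L\Gamma$. Since $\Delta_{uv}/(\Delta_{uv}+\gamma_m)\le1$, part (b) follows from (1).

**Part (c).** Let $R_m$ be the sum of the $m$ largest true scores, minus $r_1+\dots+r_m$. Since $f(S,\mathbf r)=\sum_m\omega_m\sum_{i\le m}r_{s_i}$, the regret of the greedy list is $\sum_m\omega_mR_m$.

Fix $m$ and a true top-$m$ set. Match the arms of $[m]$ outside this set with the arms of this set outside $[m]$. This gives a matching $\mathcal M$ of at most $m$ pairs $(a,b)$, each with $a\le m<b$. Using $x\le s+x^2/(4s)$ with $s=\Delta_{ab}+\gamma_m$,
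$$R_m=\sum_{\mathcal M}(e_b-e_a-\Delta_{ab})\le m\gamma_m+\frac14\sum_{\mathcal M}\frac{(e_a-e_b)^2}{\Delta_{ab}+\gamma_m}.\tag{5}$$

*Step 1: routing through interval means.* Write $\bar e_I$ for the mean error over a set $I$. For nonempty $I\subseteq I'$,
$$\bar e_I-\bar e_{I'}=\frac1{|I||I'|}\sum_{u\in I,\ v\in I'\setminus I}(e_u-e_v).$$
The sum has at most $|I'|^2/4$ terms, so Cauchy–Schwarz gives
$$(\bar e_I-\bar e_{I'})^2\le\frac1{4|I|^2}\sum_{u<v\text{ in }I'}(e_u-e_v)^2.\tag{6}$$

For each $(a,b)\in\mathcal M$, we connect $\{a\}$ to $\{b\}$ by a chain of integer intervals.

- If $b\le k$, start from $\{a\}$ and double the length to the right, truncating at $b$, until $[a,b]$ is reached. Do the same from $\{b\}$ to the left, and join the two chains.
- If $b>k$, grow $\{a\}$ to $[a,k]$ in the same way. Next pass to $K_j\subseteq[a,k]$, where $2^j\le k-a+1<2^{j+1}$. Finish with an *outer step* from $K_j$ to $\{b\}$.

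Each chain has at most $2L$ steps. Therefore $(e_a-e_b)^2$ is at most $2L$ times the sum of the squared differences of consecutive means.

Call all steps other than the outer ones *inner*. An inner step joins intervals $I\subseteq I'\subseteq[a,\min\{b,k\}]$ with $|I|=n/2$ and $|I'|\le n$, for a power of two $n$ that we call its *scale*. The interval $I'$ has left endpoint $a$ or right endpoint $b$. At a given scale, each $a$ is responsible for at most two steps of the first kind, and each $b$ for at most one of the second kind.

*Step 2: inner steps.* Fix $u<v\le k$ and let $h=v-u$. An interval $I'$ of scale $n$ contains both $u$ and $v$ only if $n>h$. In that case, its endpoint $a$ or $b$ is confined to $n$ possible values. Since $\mathcal M$ is a matching of size at most $m$, at most $3\min\{m,n\}$ steps of scale $n$ contain both arms.

When (6) is summed over all inner steps, the coefficient of $(e_u-e_v)^2$ is thus at most
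$$\sum_{\substack{n>h\\ n\text{ a power of }2}}\frac{3\min\{m,n\}}{n^2}\le\frac{3\min\{m,h\}}h\cdot\frac2h=2c^m_{uv}.$$
Whenever the edge $(u,v)$ is used for the pair $(a,b)$, we have $a\le u<v\le b$, and so $\Delta_{uv}\le\Delta_{ab}$. The inner steps therefore contribute to the last term of (5) at most
$$\frac{2L}4\sum_{u<v\le k}\frac{2c^m_{uv}(e_u-e_v)^2}{\Delta_{uv}+\gamma_m}.\tag{7}$$

*Step 3: outer steps.* Let $\mathcal M_j$ be the set of pairs whose outer step starts at $K_j$. It has at most $n_{m,j}$ members, and each satisfies $a\le k_j$, so that $\Delta_{ab}\ge\Delta_{k_jb}$. Put $\xi=\theta-\theta_t$, so that $e_a=\xi^\top\mathbf x_a$. With the vectors $\mathbf v_b$ that define $U_{m,j}$, Lemma 1 gives
$$\sum_{\mathcal M_j}\frac{(e_b-\bar e_{K_j})^2}{\Delta_{ab}+\gamma_m}\le\sum_{\mathcal M_j}(\xi^\top\mathbf v_b)^2\le2\sum_{b\in U_{m,j}}(\xi^\top\mathbf v_b)^2\le2\sum_{b\in U_{m,j}}2^{-j}\sum_{u\in K_j}\frac{(e_u-e_b)^2}{\Delta_{ub}+\gamma_m}.$$
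The last inequality uses Jensen's inequality and $\Delta_{ub}\le\Delta_{k_jb}$ for $u\in K_j$. After summing over $j$, the outer steps contribute at most the expression (7), taken over the edges $u\le k<v$.

Combining the two contributions,
$$R_m\le m\gamma_m+L\sum_{(u,v)}\frac{c^m_{uv}(e_u-e_v)^2}{\Delta_{uv}+\gamma_m}.$$
Multiplying by $\omega_m$, summing over $m$, and using (1) and (2) proves (c). $\square$

### D.3 ANALYSIS OF THE ESTIMATOR

Let $H=16B^2$, which bounds every $(e_u-e_v)^2$.

**Lemma 4.** $\ \mathbb E\sum_{t=1}^T\min\{\mathcal Q_t,H\}\le36\Lambda/\kappa^2$.

*Proof.* Let $\xi_t=\theta-\theta_t$ and
$$\mathcal E_t=\sum_{(u,v)\in P_t}(e_u-e_v)^2=\xi_t^\top G_t\xi_t.$$
Write $\mathbb E_t$ for expectation given the past and the contexts of round $t$.

*Step 1: from marked edges to played edges.* By Lemma 2(a) and a union bound, a marked edge is kept with probability at least $1/2$. Thus $\mathcal Q_t/2\le\mathbb E_t\mathcal E_t\le\mathcal Q_t$.

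The variable $\mathcal E_t$ is at most the corresponding sum over all marked edges. That sum has mean $\mathcal Q_t$ and independent terms in $[0,H]$, so $\mathbb E_t\mathcal E_t^2\le\mathcal Q_t^2+H\mathcal Q_t$. For $x\ge0$, we have $x^2\le\min\{x,H\}(x+x^2/H)$. Cauchy–Schwarz therefore gives
$$\mathcal Q_t^2/4\le\mathbb E_t\min\{\mathcal E_t,H\}\cdot\big(2\mathcal Q_t+\mathcal Q_t^2/H\big),$$
and hence
$$\min\{\mathcal Q_t,H\}\le12\,\mathbb E_t\min\{\mathcal E_t,H\}.\tag{8}$$

*Step 2: one Newton step.* The projection does not increase the $V_{t+1}$-distance to $\theta$, so
$$\|\xi_{t+1}\|_{V_{t+1}}^2\le\|\xi_t\|_{V_t}^2+\alpha_t\mathcal E_t-\frac{2\alpha_t}\kappa\mathbf g_t^\top\xi_t+\frac{\alpha_t^2}{\kappa^2}\|\mathbf g_t\|_{V_{t+1}^{-1}}^2.$$
Now condition also on $P_t$, which fixes $\alpha_t$ and $V_{t+1}$. The mean of $\mathbf g_t$ is $\bar{\mathbf g}=\sum_{P_t}p_{uv}\mathbf z_{uv}$, where
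$$p_{uv}=\mu(\theta^\top\mathbf z_{uv})-\mu(\theta_t^\top\mathbf z_{uv}).$$
By the mean value theorem, $p_{uv}$ equals $\xi_t^\top\mathbf z_{uv}$ times a number in $[\kappa,1/4]$. Hence $\bar{\mathbf g}^\top\xi_t\ge\kappa\mathcal E_t$ and $\sum_{P_t} p_{uv}^2\le\bar{\mathbf g}^\top\xi_t/4$.

Let $\tau_t=\operatorname{tr}(V_{t+1}^{-1}G_t)$, so that $\alpha_t\tau_t\le2\kappa$. By independence of the outcomes and Cauchy–Schwarz, the conditional mean of $\|\mathbf g_t\|^2_{V_{t+1}^{-1}}$ is at most
$$\|\bar{\mathbf g}\|^2_{V_{t+1}^{-1}}+\frac{\tau_t}4\le\frac{\tau_t}4\big(\bar{\mathbf g}^\top\xi_t+1\big).$$
Using $\alpha_t\le1$, the conditional mean of $\|\xi_{t+1}\|_{V_{t+1}}^2-\|\xi_t\|_{V_t}^2$ is therefore at most
$$\alpha_t\mathcal E_t-\frac{3\alpha_t}{2\kappa}\bar{\mathbf g}^\top\xi_t+\frac{\alpha_t\tau_t}{4\kappa^2}\le-\frac{\alpha_t\mathcal E_t}2+\frac{\alpha_t\tau_t}{4\kappa^2}.$$

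*Step 3: summation.* Concavity of $\log\det$ and the bound $\operatorname{tr}G_t\le4k$ give
$$\sum_t\alpha_t\tau_t\le\log\frac{\det V_{T+1}}{\det V_1}\le\Lambda.$$
Since $\|\xi_1\|_{V_1}^2\le1$, telescoping yields $\mathbb E\sum_t\alpha_t\mathcal E_t\le2+\Lambda/(2\kappa^2)$.

A round with $\alpha_t<1$ multiplies the determinant by at least $1+2\kappa\ge e^\kappa$. There are thus at most $\Lambda/\kappa$ such rounds. Using $H\kappa\le16B^2e^{-2B}\le16e^{-2}$, $\kappa\le1/4$ and $\Lambda\ge1$, we obtain
$$\mathbb E\sum_t\min\{\mathcal E_t,H\}\le2+\frac\Lambda{2\kappa^2}+\frac{H\Lambda}\kappa\le\frac{3\Lambda}{\kappa^2}.$$
Together with (8), this proves the lemma. $\square$

### D.4 PROOF OF THEOREM 2

The swaps are disjoint, so
$$f(S_t^1,\mathbf r_t)-f(S_t^2,\mathbf r_t)=\sum_{P_t}(w_u-w_v)(\Delta_{uv}+e_u-e_v)\le\sum_{P_t}(w_u-w_v)\Delta_{uv}+\|w\|_2\sqrt{\mathcal E_t}.$$
By Lemma 2(b) and $\mathbb E_t\mathcal E_t\le\mathcal Q_t$, the conditional mean of this difference is at most
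$$\frac{\eta\Gamma}{24}+\frac{\eta\Gamma}2+\frac{\mathcal Q_t}{2\eta}.$$
The average regret $reg_t$ of round $t$ is the regret of $S_t^1$ plus half of this difference. Lemma 2(c) then gives
$$\mathbb E_t\,reg_t\le2\eta\Gamma+97L^3\mathcal Q_t/\eta.$$

We also always have $reg_t\le2B\|w\|_1\le H\|w\|_1/8$. Use the first bound when $\mathcal Q_t\le H$ and the second otherwise:
$$\mathbb E_t\,reg_t\le2\eta\Gamma+\Big(\frac{97L^3}\eta+\frac{\|w\|_1}8\Big)\min\{\mathcal Q_t,H\}.$$
Summing over $t$ and applying Lemma 4,
$$\mathbb E\,Reg_T^a\le2\eta\Gamma T+\frac{3492\,L^3\Lambda}{\eta\kappa^2}+\frac{5\Lambda\|w\|_1}{\kappa^2}.$$
With $\eta=\frac{42}\kappa\sqrt{L^3\Lambda/(\Gamma T)}$, the first two terms sum to at most $\frac{168}\kappa\sqrt{L^3\Lambda\Gamma T}$. $\square$
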